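# Overbooked Continuous Greedy and the Hardness of Submodular Maximization in Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a normalized monotone submodular function, given by a value oracle, over the $k$-colorable vertex sets of a chordal graph. The problem contains the submodular interval scheduling problems of Feldman, Naor and Schwartz, with $k$ as the number of machines. The best published approximation ratio for $k=1$ is $1/4$. For large $k$, the guarantee of the contention resolution framework remains $\Omega(k^{-1/2})$ below $1-1/e$.

We determine the rate at which the optimal ratio approaches $1-1/e$, up to a factor of $O(\log^{1/3}k)$. We give a randomized polynomial time algorithm with ratio $1-1/e-O(k^{-2/3}\log^{1/3}k)$, and prove that with polynomially many queries the ratio is at most $1-1/e-\Omega(k^{-2/3})$. The algorithm generates more than $k$ color classes, each from a heavily overloaded fractional solution, and then recolors their union.

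For $k=1$ we prove that polynomially many queries cannot give a $0.455$-approximation, while a single round of our algorithm gives $0.3178$. The algorithms apply to interval graphs in particular. The hard instances are chordal graphs that are not interval graphs.

## 1 Introduction

Under a matroid constraint, passing from a linear objective to a monotone submodular one costs exactly a factor of $1-1/e$ [6, 15]. It is natural to ask what the cost is for other constraints under which linear optimization is easy. Independence in a chordal graph is a classical example. Chordal graphs are the intersection graphs of subtrees of a tree [11], so they include interval graphs. A family of subtrees is $k$-colorable exactly when no node of the tree belongs to more than $k$ of them.

In the *Submodular $k$-Colorable Set* problem we are given a chordal graph on a ground set $\mathcal N$ of $n$ elements, an integer $k$, and a normalized monotone submodular function $f:2^{\mathcal N}\to\mathbb R^+$. The goal is to find a $k$-colorable set $S$ maximizing $f(S)$. For linear $f$ and fixed $k$, the problem is solvable in polynomial time [17].

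The standard approach combines a continuous greedy algorithm [6] with a contention resolution scheme [8]. Feldman, Naor and Schwartz [10] showed that a monotone $(b,c)$-balanced scheme yields a ratio of about $(1-e^{-b})c$, by running their measured continuous greedy algorithm with stopping time $b$. For interval graphs they obtained $1/4$ when $k=1$. For large $k$ they obtained $1-1/e-o(1)$, using a stopping time of $1-O(\sqrt{\log k/k})$. Chekuri and Quanrud [7] extended the ratio $1/4$ to chordal graphs, attained it deterministically, and asked whether it can be improved. To our knowledge, no hardness beyond $1-1/e$ has been published for these problems.

The expression $(1-e^{-b})c$ has a built-in limit. Even on a complete graph, every scheme satisfies $bc\le \mathbb E[\min\{\mathrm{Poisson}(bk),k\}]/k$, and hence $(1-e^{-b})c\le 1-1/e-\Omega(k^{-1/2})$. On the other hand, a complete graph defines a uniform matroid, for which no loss is necessary. This leaves open how much of the loss belongs to the method and how much to the problem.

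### 1.1 Our Results

We show that the problem has a polynomial loss of its own, with exponent $2/3$. We also show that for one color the optimal ratio is below $1/2$. All ratios refer to the expected value of the output, and $f$ is always accessed through a value oracle.

#### 1.1.1 Overbooked Continuous Greedy

**Theorem 1.1.** *There is a randomized algorithm for Submodular $k$-Colorable Set that runs in time polynomial in $n$ and, for $k\ge2$, has approximation ratio*
$$1-1/e-O\big(k^{-2/3}\log^{1/3}k\big).$$
*For $k=1$ there is a randomized polynomial time $0.3178$-approximation.*

The algorithm builds one independent set per round. In each round, it lets the measured continuous greedy algorithm place a load of $b\approx k^{1/3}$ on a clique, although only one element of the clique can be kept. Resolving this contention is efficient, but it leaves any given clique unused with probability at least about $1/b$.

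We recover the unused capacity by *overbooking*: we perform about $k+k/b$ rounds. The number of rounds that miss a clique is unlikely to fall below $k/b$ by much more than $\sqrt{k/b}$, so the union of all rounds is almost $k$-colorable. The overload costs $O(b/k)$, and the safety margin costs $O(\sqrt{(k/b)\log k}/k)$. Balancing the two gives the theorem.

#### 1.1.2 Hardness Results

**Theorem 1.2.** *For every fixed $k\ge1$ there is a constant $c>0$ such that no algorithm for Submodular $k$-Colorable Set making at most $2^{n^c}$ value queries has approximation ratio $1-1/e-10^{-7}k^{-2/3}$.*

**Theorem 1.3.** *There is a constant $c>0$ such that no algorithm making at most $2^{n^c}$ value queries is a $0.455$-approximation for maximizing a monotone submodular function over the independent sets of a chordal graph.*

Both theorems allow randomization and unbounded computation. For comparison, suppose the vertices are partitioned into weighted jobs and $f$ is the weight of the jobs represented in $S$. Then a $1/2$-approximation for $k=1$ is known [1, 4]. Theorem 1.3 shows that this guarantee does not extend to all monotone submodular objectives.

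The two proofs share one construction. Consider a clique whose elements are decided one after another. An algorithm benefits from using the early elements sparingly and the late ones more heavily. We build a chordal graph in which this cannot be done in all cliques at once: for every solution, some long clique is used at essentially non-increasing rates (Lemma 4.2). It then suffices to design objectives that penalize such a clique.

We hide the optimal solution by the smoothing method of Mirrokni, Schapira and Vondrák [14, 16]. The nested objective used for Theorem 1.3 is close in spirit to the recursive instances of Halperin and Krauthgamer for Group Steiner Tree [12].

#### 1.1.3 Main Applications

Theorem 1.1 applies to interval scheduling on $k$ machines and to the related problems of [10]. Table 1 summarizes the results. We do not determine the exact ratio for $k=1$, and we prove no new hardness for interval graphs.

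**Table 1:** Results for normalized monotone submodular objectives.

| Problem | This paper | Previous result | Hardness (this paper) |
|---|---|---|---|
| Chordal graphs, $k$ colors | $1-\frac1e-O\big(\frac{\log^{1/3}k}{k^{2/3}}\big)$ | | $1-\frac1e-\Omega\big(\frac1{k^{2/3}}\big)$ |
| Chordal graphs, one color | $0.3178$ | $1/4$ [7] | $0.455$ |
| Interval graphs and job interval selection, $k$ identical machines | $1-\frac1e-O\big(\frac{\log^{1/3}k}{k^{2/3}}\big)$ | $1-\frac1e-o(1)$ [10]* | |

\* Obtained through contention resolution, so the $o(1)$ term of this guarantee is $\Omega(k^{-1/2})$.

## 2 Preliminaries

We write $f(u\mid S)=f(S\cup\{u\})-f(S)$ and denote an optimal solution by $OPT$. For $x\in[0,1]^{\mathcal N}$, the random set $R(x)$ contains each element $u$ independently with probability $x_u$. The multilinear extension of $f$ is $F(x)=\mathbb E[f(R(x))]$, and similarly $G$ denotes the extension of a function $g$. We abbreviate $\sum_{u\in A}x_u$ by $x(A)$.

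A graph is chordal if and only if its vertices can be ordered so that, for every $u$, the set $N^-(u)$ of earlier neighbors of $u$ is a clique. Such an order can be found in polynomial time, and we fix one. The characteristic vector of every $k$-colorable set belongs to the down-monotone solvable polytope
$$\mathcal P_k=\{x\in[0,1]^{\mathcal N}: x_u+x(N^-(u))\le k\ \text{ for all } u\}.$$
The *load* of a vector $x$ is $\max_u\,[x_u+x(N^-(u))]$. We assume $k\le n$, since otherwise $\mathcal N$ itself is feasible.

We use two known results. The first is stated in [10] with an error of $o(1)$. The form below results from choosing the step size and sampling accuracy in terms of $\gamma$.

**Theorem 2.1** (Theorem 1.2 and Corollary 3.15 in [10]). *Given a normalized monotone submodular function $g$, a stopping time $T\ge 0$ and $\gamma>0$, the measured continuous greedy algorithm finds, in time $\mathrm{poly}(n,T,1/\gamma)$, a point $x\in[0,1]^{\mathcal N}\cap T\mathcal P_k$. With probability at least $1-\gamma$, every $k$-colorable set $A$ satisfies $G(x)\ge(1-e^{-T}-\gamma)\,g(A)$.*

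**Theorem 2.2** (Burkholder's weak type inequality [5]). *If $d_1,\dots,d_J$ are martingale differences, then for every $\lambda>0$,*
$$\lambda\cdot\Pr\Big[\big(\textstyle\sum_t d_t^2\big)^{1/2}>\lambda\Big]\le 3\,\mathbb E\big|\textstyle\sum_t d_t\big|.$$

## 3 Overbooked Continuous Greedy

In this section we prove Theorem 1.1. Algorithm 1 turns a vector of load at most $b$ into an independent set. Algorithm 2 is the main algorithm. It assumes that $k$ exceeds a suitable absolute constant, since for smaller $k\ge 2$ the claimed bound is trivial.

**Algorithm 1:** Resolve$(x,b)$

1. Sample $R=R(x)$ and set $S\leftarrow\varnothing$.
2. Scan the elements $u\in R$ in order. If $S\cap N^-(u)=\varnothing$, add $u$ to $S$ with probability $1/\big(1+b-x(N^-(u))\big)$.
3. Return $S$.

**Algorithm 2:** Overbooked Continuous Greedy$(f,k)$

*Initialization*

1. Set $b\leftarrow(k\ln k)^{1/3}$ and $K\leftarrow\lceil(1+1/b)(k-1-3b)\rceil$.

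*Computing fractional solutions*

2. For $i=1,\dots,K$:
   - Let $Z_{i-1}$ denote the random union of independent runs of Resolve$(x^j,b)$ for $j<i$.
   - Define $g_i(A)=\mathbb E[f(Z_{i-1}\cup A)-f(Z_{i-1})]$.
   - Obtain $x^i$ by applying Theorem 2.1 to $g_i$ with $T=b/k$ and $\gamma=k^{-2}$.

*Sampling*

3. Using fresh randomness, let $S_i\leftarrow\mathrm{Resolve}(x^i,b)$ for $1\le i\le K$, and let $Z\leftarrow\bigcup_i S_i$.

*Repairing*

4. Let $X\leftarrow\{u\in Z:|Z\cap N^-(u)|\ge k-1\}$.
5. Let $x^0\leftarrow k^{-2}\sum_{i=1}^K x^i/(1+b)$ and $S_0\leftarrow\mathrm{Resolve}(x^0,2/k)$.
6. Return $(Z\setminus X)\cup S_0$.

**Remarks**

- For $i\ge1$, the load of $x^i$ is at most $Tk=b$. Since $K\le 2k$, the load of $x^0$ is at most $2/k$.
- All vectors are fixed before Line 3. Given these vectors, the sets $S_0,\dots,S_K$ are independent random variables.
- Line 2 is implemented by replacing $g_i$ with its average $\hat g_i$ over polynomially many samples of $Z_{i-1}$. This is again a normalized monotone submodular function, and $\hat g_i\le f\le n f(OPT)$. By Hoeffding's inequality [13] and a union bound over the $2^n$ sets, with probability at least $1-\gamma$ we have $|\hat g_i(A)-g_i(A)|\le\gamma f(OPT)$ for all $A$.

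### 3.1 Analysis of a Single Round

Algorithm 1 equalizes selection probabilities by attenuation, as in [2, 9]. Its value is analyzed by an ordering argument similar to those of [3, 8], with marginals taken in the reverse of the scanning order.

**Lemma 3.1.** *Let $x\in[0,1]^{\mathcal N}$ have load at most $b$. Then $S=\mathrm{Resolve}(x,b)$ is an independent set, and $\Pr[u\in S]=x_u/(1+b)$ for every $u$. Moreover, $\mathbb E[g(S)]\ge G(x)/(1+b)$ for every normalized monotone submodular $g$.*

*Proof.* The load bound makes the probability in Line 2 at most $1$, and $S$ is independent by construction. We compute $\Pr[u\in S]$ by induction along the order. Since $N^-(u)$ is a clique, at most one of its elements is in $S$. Hence
$$\Pr[S\cap N^-(u)=\varnothing]=\frac{1+b-x(N^-(u))}{1+b},$$
which gives $\Pr[u\in S]=x_u/(1+b)$.

Let $R_{>u}$ consist of the elements of $R$ that come after $u$. Adding the elements of $S\subseteq R$ in reverse order and using submodularity,
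$$g(S)\ge\sum_u \mathbf 1[u\in S]\cdot g(u\mid R_{>u}).$$
The event $u\in S$ is independent of $R_{>u}$. The expectation of the right side is therefore
$$\frac1{1+b}\sum_u x_u\,\mathbb E[g(u\mid R_{>u})]=\frac{G(x)}{1+b}.\qquad\square$$

**Corollary 3.2.** *For $k=1$ there is a randomized polynomial time $0.3178$-approximation.*

*Proof.* Apply Theorem 2.1 with $T=b=1.146$ and a small constant $\gamma$, followed by Algorithm 1. We have $(1-e^{-b})/(1+b)>0.31784$. $\square$

### 3.2 Analysis for Many Colors

With probability at least $1-2K\gamma\ge1-4/k$, all the estimates $\hat g_i$ are accurate and all calls to Theorem 2.1 succeed. Fix vectors $x^1,\dots,x^K$ resulting from such an execution. From now on, expectations are over Lines 3–6. We first bound the value of the overbooked solution.

**Lemma 3.3.** $\mathbb E[f(Z)]\ge[1-1/e-O(b/k)]\cdot f(OPT)$.

*Proof.* Let $\Delta_i=f(OPT)-\mathbb E[f(S_1\cup\dots\cup S_i)]$. By monotonicity, $g_i(OPT)\ge\Delta_{i-1}$. Theorem 2.1 and the accuracy of $\hat g_i$ give
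$$G_i(x^i)\ge(1-e^{-b/k})\Delta_{i-1}-3\gamma f(OPT).$$
Also, $\Delta_{i-1}-\Delta_i=\mathbb E[g_i(S_i)]$. Writing $\rho=(1-e^{-b/k})/(1+b)$, Lemma 3.1 yields
$$\Delta_i\le(1-\rho)\Delta_{i-1}+3\gamma f(OPT).$$
Thus $\Delta_K\le(e^{-\rho K}+6/k)f(OPT)$. Finally,
$$\rho K\ge\frac{k-1-3b}{b}\Big(\frac bk-\frac{b^2}{2k^2}\Big)\ge1-\frac{1+3b}{k}-\frac b{2k}.\qquad\square$$

Next we show that the overbooking rarely forces us to discard an element.

**Lemma 3.4.** *For every element $u$, $\Pr[u\in X]\le x^0_u/k$.*

*Proof.* Fix $i\ge 1$. Each set $S_j$ contains at most one element of $N^-(u)$, and $S_i$ contains none if $u\in S_i$. Therefore $u\in S_i\cap X$ implies the following event $\mathcal E_i$: among the $K-1$ sets $S_j$ with $1\le j\le K$ and $j\ne i$, at most $K-k$ miss $N^-(u)$.

By Lemma 3.1, these sets miss $N^-(u)$ independently, each with probability at least $1/(1+b)$. The number of misses thus dominates a binomial variable with mean $\mu=(K-1)/(1+b)$. The choice of $K$ gives $b\mu\le k-1-3b$. Hence
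$$\mu\le k/b\qquad\text{and}\qquad\mu=K-1-b\mu\ge K-k+3b.$$
By the Chernoff bound,
$$\Pr[\mathcal E_i]\le\exp\Big(-\frac{9b^2}{2k/b}\Big)\le k^{-3}.$$
The event $\mathcal E_i$ is independent of $S_i$, and so
$$\Pr[u\in X]\le\sum_{i=1}^K \frac{x^i_u}{1+b}\cdot k^{-3}=\frac{x^0_u}k.\qquad\square$$

Rare elements can still be valuable, because their marginal values may be large precisely when they are discarded. The set $S_0$ insures against this.

**Lemma 3.5.** *The output of Algorithm 2 is $k$-colorable, and its expected value is at least $\mathbb E[f(Z)]-(4/k)f(OPT)$.*

*Proof.* Every element of $Z\setminus X$ has at most $k-2$ earlier neighbors in $Z$. Greedy coloring uses at most $k-1$ colors on this set, and $S_0$ receives the last color.

Let $R_0\supseteq S_0$ be the sample drawn by Resolve$(x^0,2/k)$. By monotonicity and submodularity,
$$f(Z)\le f(Z\cup R_0)\le f((Z\setminus X)\cup S_0)+[f(R_0)-f(S_0)]+\sum_{u\in X}f(u\mid R_0).$$
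Lemma 3.1 gives $F(x^0)\le(1+2/k)\,\mathbb E[f(S_0)]$, and $f(S_0)\le f(OPT)$ because $S_0$ is feasible. The bracketed term thus has expectation at most $(2/k)f(OPT)$.

Since $X$ is independent of $R_0$, Lemma 3.4 bounds the expectation of the last sum by
$$\frac1k\sum_u x_u^0\,\mathbb E[f(u\mid R_0)]\le\frac1k\sum_u x_u^0\,\mathbb E[f(u\mid (R_0)_{>u})]=\frac{F(x^0)}k\le\frac2kf(OPT).\qquad\square$$

Since $b/k=k^{-2/3}\ln^{1/3}k$, Lemmata 3.3 and 3.5 and Corollary 3.2 together prove Theorem 1.1.

## 4 Hardness

We first describe the graphs and the form of the objectives, and then prove Theorems 1.3 and 1.2. The proofs of two technical lemmata are deferred to Appendix A. All parameters other than the branching factor $m$ are constants that may depend on $k$.

### 4.1 The Graphs

Fix an integer $L\ge2$ and a real $\gamma>0$. The *blueprint* is a rooted tree of depth $H=\lceil(k/\gamma+2)^L\rceil$, whose vertices we call *classes*. Every class $v$ carries a list $A(v)$ of some of its proper ancestors, ordered by depth. The root class has the empty list.

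A class $v$ of depth less than $H$ has one child for each $0\le i\le\min\{|A(v)|,L-2\}$. The list of this child consists of the first $i$ entries of $A(v)$, followed by $v$. Thus all lists have length at most $L-1$.

A *chain* is a sequence of classes $(v_1,\dots,v_L)$ such that $A(v_L)=(v_1,\dots,v_{L-1})$. Along a path of the blueprint, a list changes only by losing a suffix and gaining the parent class. This gives the following.

**Observation 4.1.** *Let $(v_1,\dots,v_i)$ be a prefix of $A(v)$. Then $(v_1,\dots,v_{i-1})$ is a prefix of $A(v_i)$. Every class below $v_i$ on the path to $v$ has a list consisting of $(v_1,\dots,v_i)$, followed by zero or more proper descendants of $v_i$.*

The blueprint is designed to make the next lemma true.

**Lemma 4.2.** *For every assignment of numbers $y(v)\in[0,k]$ to the classes, there is a chain with $y(v_j)\le y(v_i)+\gamma$ for all $i<j$.*

*Proof.* Let $\bar y(v)=\lfloor y(v)/\gamma\rfloor$. We walk down from the root, maintaining the invariant that $\bar y$ is non-increasing along the list of the current class $v$. Let $i$ be the number of entries of $A(v)$ whose $\bar y$ value is at least $\bar y(v)$. These entries form a prefix of $A(v)$.

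If $i=L-1$, then $A(v)$ followed by $v$ is the required chain. Otherwise, we move to the child whose list is this prefix followed by $v$, which preserves the invariant.

Record the $\bar y$ values of the current list, padded with $-1$ to length $L$. Each move strictly increases this sequence in lexicographic order. There are at most $H$ such sequences, so the walk stops before reaching depth $H$. $\square$

We now expand the blueprint into a tree of *nodes*. Its root has $m$ children, all of the root class. A node of class $v$ has $m$ children of each child class of $v$. Every node other than the root holds $q$ elements of $\mathcal N$.

The elements of a node of class $v$ are adjacent to each other and to all elements of its ancestors whose classes appear in $A(v)$. There are no other edges. Order the elements by depth. By Observation 4.1, the earlier neighbors of every element form a clique, so the graph is chordal. Moreover, $m\le n\le m^{O(1)}$.

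For every chain, a node of class $v_L$ and its ancestors of classes $v_1,\dots,v_{L-1}$ together hold a clique.

### 4.2 The Objectives

Fix an integer $\Lambda$ dividing $m$, and a constant $\delta\in(0,1)$. Every node other than the root receives a hidden *label* in $\{1,\dots,\Lambda\}$. In each group of $m$ siblings of the same class, every label is used exactly $m/\Lambda$ times. Subject to this, the labels are uniformly random, and different groups are independent. The graph does not depend on the labels.

For an integer $r\ge2$ and $a,b\in[0,1]$, let $\bar z=a/r+(1-1/r)b$ and define
$$\Phi_r(a,b)=\begin{cases}1-(1-\bar z)^r&\text{if } a-b\le\delta,\\[2pt] 1-\big(1-a+\frac{r-1}{r}\delta\big)\big(1-b-\frac\delta r\big)^{r-1}&\text{otherwise.}\end{cases}$$

**Lemma 4.3.** *We have $\Phi_r(a,b)\ge a-\delta$. If $a(\cdot)$ and $b(\cdot)$ are normalized monotone submodular functions with values in $[0,1]$, then so is $\Phi_r(a(\cdot),b(\cdot))$.*

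A *gate of order $r$* is located at a node $s$. Its inputs are set functions indexed by pairs $(w,j)$. Here $w$ ranges over the descendants of $s$ of one fixed class, and $j$ ranges over a set of constant size, often a singleton.

Some inputs are *good*. Whether $(w,j)$ is good depends only on $j$ and on the labels along the path from $s$ to $w$, excluding $s$. We require that, for every $j$, exactly a $1/r$ fraction of the possible label sequences make $(w,j)$ good. Then exactly a $1/r$ fraction of the inputs are good.

The gate outputs $\Phi_r(a,b)$, where $a$ is the average of the good inputs and $b$ is the average of the others. A gate of order $1$ simply outputs the average of its inputs.

A *test* $\tau$ is a circuit of polynomially many gates over the indicators $\mathbf 1[u\in S]$, whose wiring does not depend on the labels. By Lemma 4.3 it computes a normalized monotone submodular function $f_\tau$. Its *blind version* $f_\tau^0$ is obtained by letting each gate of order $r$ output $1-(1-\bar z)^r$, where $\bar z$ is the average of all its inputs. The blind version does not depend on the labels.

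**Lemma 4.4.** *Let $\alpha,\beta>0$ be constants. Suppose that for every $m$ divisible by $\Lambda$ we have a family of constantly many tests with the following properties.*

1. *For every labeling, one feasible set $O$ satisfies $f_\tau(O)\ge\beta$ for all tests $\tau$.*
2. *For every distribution over feasible sets $S$, some test $\tau$ satisfies $\mathbb E[f^0_\tau(S)]\le\alpha$.*

*Then there is a constant $c>0$ such that every algorithm making at most $2^{n^c}$ value queries has approximation ratio at most $\alpha/\beta+o(1)$.*

### 4.3 Analysis for One Color

In this subsection we prove Theorem 1.3. Set
$$k=q=1,\qquad L=2^{10},\qquad\Lambda=L!,\qquad\gamma=10^{-5}/L,\qquad\delta=10^{-6}.$$
We identify a node with its single element, and write $A(w)$ for the list of the class of a node $w$.

Given a downward path, we *mark* its nodes from top to bottom. A node $w$ is marked if no neighbor of $w$ above it on the path is marked, and its label is at most $\Lambda/(L-|A(w)|)$. Let $O$ be the set of nodes that are marked on their path from the root, excluding the root itself. Then $O$ is an independent set.

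Fix a chain $(v_1,\dots,v_L)$, and regard the root node as having class $v_0$. Let $s$ have class $v_i$, and let $w$ be a descendant of $s$ of class $v_j$, where $j>i$. Mark the path from $s$ to $w$, excluding $s$. We say that $w$ is *good for $s$* if none of the nodes of classes $v_{i+1},\dots,v_j$ on this path is marked.

**Lemma 4.5.** *Exactly an $(L-j)/(L-i)$ fraction of the label sequences make $w$ good for $s$.*

*Proof.* Choose the labels on the path uniformly and independently. We show by induction that every node $w'$ of the path is marked with probability $1/(L-i)$.

By Observation 4.1, $w'$ has exactly $|A(w')|-i$ neighbors above it on the path. They form a clique, so at most one of them is marked. Thus $w'$ is marked with probability
$$\Big(1-\frac{|A(w')|-i}{L-i}\Big)\cdot\frac1{L-|A(w')|}=\frac1{L-i}.$$
The nodes of classes $v_{i+1},\dots,v_j$ also form a clique. One of them is therefore marked with probability $(j-i)/(L-i)$. $\square$

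We define one test for each chain. For $0\le\ell\le10$, the nodes of class $v_{L-2^\ell}$ form *level $\ell$*, and each of them has a gate.

- At level $0$, the gate averages the indicators of the node's descendants of class $v_L$.
- At a node $s$ of level $\ell\ge1$, the gate has order $2$. Its inputs are the gates of the descendants of $s$ at level $\ell-1$, and the good inputs are those that are good for $s$.

Lemma 4.5 shows that the required fraction of $1/2$ holds. The output of the test is the gate at the root, which forms level $10$.

**Lemma 4.6.** *Every test satisfies $f_\tau(O)\ge1-10\delta$.*

*Proof.* Call a node $s$ of class $v_i$ *open* if $O$ contains none of the nodes of classes $v_1,\dots,v_i$ on the path from the root to $s$. The root is open.

If $s$ is open, then by Observation 4.1 the marking below $s$ along the chain agrees with $O$. Every node that is good for $s$ is therefore open. For an open node of level $0$, all descendants of class $v_L$ belong to $O$, since their label condition always holds. The gate of such a node outputs $1$.

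By Lemma 4.3 and induction, the gate of an open node of level $\ell$ outputs at least $1-\ell\delta$. $\square$

To bound the blind versions, define for $\theta\in[0,1]$ and $1\le\ell\le 10$:
$$U_0(\theta)=\theta,\qquad U_\ell(\theta)=U_{\ell-1}(\theta)-\frac{U_{\ell-1}(\theta)^2}{4\big(\theta+(1-\theta)2^{10-\ell}\big)}.$$
Note that $0\le U_\ell(\theta)\le\theta$.

**Lemma 4.7.** *For every $\theta\in[0,1]$, $U_{10}(\theta)<0.4549$.*

*Proof.* On $0\le U\le1$, $d\ge1$, the map $(U,d)\mapsto U-U^2/(4d)$ is jointly concave and increasing in $U$. The denominators in the recursion are affine in $\theta$. By induction, every $U_\ell$ is concave. The recursion gives the following values, rounded to five decimal places.

| $\theta$ | $U_2$ | $U_4$ | $U_6$ | $U_8$ | $U_9$ | $U_{10}$ |
|---|---|---|---|---|---|---|
| 0.79 | 0.78571 | 0.76944 | 0.71587 | 0.59638 | 0.52289 | 0.45454 |
| 0.80 | 0.79538 | 0.77794 | 0.72112 | 0.59745 | 0.52308 | 0.45468 |
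| 0.81 | 0.80502 | 0.78629 | 0.72596 | 0.59806 | 0.52292 | 0.45456 |

By concavity, the maximum of $U_{10}$ lies in $[0.79,0.81]$ and is at most
$$2U_{10}(0.80)-\min\{U_{10}(0.79),U_{10}(0.81)\}<0.4549.\qquad\square$$

**Lemma 4.8.** *For every random independent set $S$, some test satisfies $\mathbb E[f_\tau^0(S)]\le0.4549\,(1+L\gamma)$.*

*Proof.* Let $y(v)$ be the expected fraction of the nodes of class $v$ that belong to $S$. Take the chain given by Lemma 4.2, and write $y_i=y(v_i)$. Because chains correspond to cliques, $\sum_i y_i\le1$.

Let $V_\ell$ be the expected output of the blind gate at a uniformly random node $s$ of level $\ell$. Then $V_0=y_L$ and $V_{10}=\mathbb E[f^0_\tau(S)]$.

Call $s$ *blocked* if $S$ contains a node of one of the classes $v_1,\dots,v_{L-2^\ell}$ on the path from the root to $s$. These events are disjoint, so $s$ is unblocked with probability
$$\phi_\ell=1-\sum_{i\le L-2^\ell}y_i.$$
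If $s$ is blocked, none of its descendants of class $v_L$ is in $S$, and the average input $\bar z$ of its gate is $0$. For $\ell\ge1$, the Cauchy–Schwarz inequality therefore gives $V_{\ell-1}^2\le\phi_\ell\,\mathbb E[\bar z^2]$. For every positive $\phi\ge\phi_\ell$, it follows that
$$V_\ell=\mathbb E[2\bar z-\bar z^2]\le2V_{\ell-1}-V_{\ell-1}^2/\phi.\tag{1}$$

Let $\kappa=1+L\gamma$ and $\theta=(\sum_i y_i+L\gamma)/\kappa\in(0,1]$. By the choice of the chain, the average of any suffix of $y_1,\dots,y_L$ is at most $\sum_i y_i/L+\gamma=\kappa\theta/L$. Hence
$$V_0\le\kappa\theta2^{-10},\qquad\phi_\ell\le\kappa\big(1-\theta+\theta2^{\ell-10}\big).$$
Use the last expression as $\phi$ in (1). The right side of (1) is increasing in $V_{\ell-1}$ on $[0,\phi]$, so induction gives $V_\ell\le\kappa2^{\ell-10}U_\ell(\theta)$. Lemma 4.7 completes the proof. $\square$

Since $0.4549\,(1+10^{-5})/(1-10^{-5})<0.455$, Lemmata 4.4, 4.6 and 4.8 prove Theorem 1.3.

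### 4.4 Analysis for Many Colors

In this subsection we prove Theorem 1.2. The tests force a solution to fill a clique at a rate that hardly depends on how full the clique already is. The final occupancy must then fluctuate, and this wastes capacity. Set
$$\eta=\gamma=10^{-6}k^{-2/3},\qquad L=2k,\qquad q=r=\lceil4/\eta\rceil,\qquad\Lambda=2r,\qquad\delta=\eta/100.$$

Color the classes from the top down with colors $1,\dots,2k$, so that each class $v$ differs in color from all classes of $A(v)$. A child of the root node *selects* the colors $1,\dots,k$ if its label is at most $r$. Otherwise it selects the colors $k+1,\dots,2k$. Its descendants inherit its selection.

Number the elements of each node $1,\dots,r$. Call an element *special* if its number is congruent to the node's label modulo $r$. Let $O$ consist of the special elements of all nodes that select the color of their own class. Different subtrees of the root node are non-adjacent, so $O$ is $k$-colorable.

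We define one test for every chain and every $k<t\le2k$.

- Each node of class $v_{t-1}$ has a gate of order $r$. Its inputs are the indicators of the elements held by its descendants of class $v_t$. The good inputs are the special elements.
- The root has a gate of order $2$ whose inputs are these gates. An input is good if its node selects the color of $v_t$.

Applying Lemma 4.3 twice gives the following.

**Observation 4.9.** *Every test satisfies $f_\tau(O)\ge1-2\delta$.*

Now let $S$ be a random $k$-colorable set. Let $y(v)\in[0,k]$ be the expected number of elements of $S$ at a uniformly random node of class $v$. Fix the chain given by Lemma 4.2.

Independently of $S$, choose a uniformly random node $w_L$ of class $v_L$, and let $w_t$ be its ancestor of class $v_t$. Let $C_t$ be the number of elements of $S$ held by $w_t$. These elements form a clique, and so $\sum_t C_t\le k$. For $t>k$ define
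$$\sigma_t=\mathbb E[C_t\mid S,w_{t-1}],\qquad z_t=\sigma_t-\tfrac12.$$

**Lemma 4.10.** *There is an index $k<t\le2k$ with $\mathbb E[e^{-z_t}]>1+\eta$.*

*Proof.* Assume the contrary. Let
$$Y=k-\sum_{t=1}^{2k}C_t=\sum_{t=1}^{2k}\big(\tfrac12-C_t\big)\ge0$$
be the unused capacity. We derive contradictory bounds on $\mathbb E[Y]$.

*Little capacity is unused.* Since $e^{-z}\ge1-z$, we have $\mathbb E[z_t]\ge-\eta$ for all $t>k$. By the choice of the chain, every $i$ satisfies $\mathbb E[C_i]\ge\mathbb E[C_{2k}]-\gamma\ge\frac12-2\eta$. Therefore
$$\mathbb E[Y]\le4k\eta.\tag{2}$$

*The conditional rates are nearly constant.* From $\mathbb E[Y]\ge0$ and the bounds $\mathbb E[z_t]\ge-\eta$, we get $\sum_{i\le k}(\mathbb E[C_i]-\frac12)\le k\eta$. The choice of the chain then gives $\mathbb E[z_t]\le2\eta$ for every $t>k$. Consequently,
$$\mathbb E[e^{-z_t}-1+z_t]\le3\eta.$$
Since $e^{-z}-1+z\ge\min\{z^2,|z|\}/3$ for all real $z$, it follows that $\mathbb E[\min\{z_t^2,|z_t|\}]\le9\eta$. Splitting according to whether $|z_t|\le1$, we obtain
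$$\mathbb E|z_t|\le3\sqrt\eta+9\eta\le4\sqrt\eta.\tag{3}$$

*The occupancy fluctuates.* Let $J=\lceil k^{2/3}\rceil\le k$, and let $I$ consist of the last $J$ indices. The variables $d_t=C_t-\sigma_t$, for $t\in I$, are martingale differences with respect to the filtration generated by $(S,w_t)$. Let $M=\sum_{t\in I}d_t$.

Since $C_t$ is an integer, $|d_t|\ge\frac12-|z_t|$. By (3) and Markov's inequality, $\sum_{t\in I}|z_t|<J/4$ with probability at least $1/2$. On this event,
$$\Big(\sum_{t\in I}d_t^2\Big)^{1/2}\ge J^{-1/2}\sum_{t\in I}|d_t|>\frac{\sqrt J}4.$$
Theorem 2.2 yields $\mathbb E|M|\ge\sqrt J/24$.

Write $Y=Y'-M-\sum_{t\in I}z_t$, where $Y'=\sum_{t\notin I}(\frac12-C_t)$. As $\mathbb E[M\mid Y']=0$, Jensen's inequality gives $\mathbb E|Y'|\le\mathbb E|Y'-M|$. By the triangle inequality, $\mathbb E|M|\le2\,\mathbb E|Y'-M|$. Using (3) and $J\le2k^{2/3}$,
$$\mathbb E[Y]=\mathbb E|Y|\ge\frac{\sqrt J}{48}-4J\sqrt\eta\ge\Big(\frac1{48}-\frac8{1000}\Big)k^{1/3}.$$
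This contradicts (2), whose right side is $4\cdot10^{-6}k^{1/3}$. $\square$

**Corollary 4.11.** *Some test satisfies $\mathbb E[f_\tau^0(S)]\le1-(1+\eta)/e$.*

*Proof.* Take the test of our chain with the index $t$ from Lemma 4.10. The blind gate at $w_{t-1}$ outputs $1-(1-\sigma_t/r)^r$. For $0\le\sigma\le r$ we have $(1-\sigma/r)^r\ge e^{-\sigma}(1-\sigma^2/r)\ge e^{-\sigma}-1/r$. Hence
$$\mathbb E[(1-\sigma_t/r)^r]\ge e^{-1/2}(1+\eta)-\eta/4\ge e^{-1/2}(1+\eta/2).$$
By Jensen's inequality,
$$\mathbb E[f_\tau^0(S)]\le1-\big(\mathbb E[(1-\sigma_t/r)^r]\big)^2\le1-(1+\eta)/e.\qquad\square$$

Since $[1-(1+\eta)/e]/(1-2\delta)<1-1/e-\eta/10$, Lemma 4.4, Observation 4.9 and Corollary 4.11 prove Theorem 1.2.

## 5 Applications

### 5.1 Interval and Broadcast Scheduling

Consider a set $\mathcal N$ of time intervals and a set of requests, where each interval $u$ serves a subset $Q_u$ of the requests. A normalized monotone submodular function $h$ is defined on the requests. We must schedule intervals on $k$ identical machines, with no overlap on any machine, so as to maximize the value of the served requests.

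This model contains three problems of [10]. If each interval serves its own request, we get Submodular $k$-Independent Set in Interval Graphs. If each interval serves the job it belongs to, we get Submodular Job Interval Selection. General sets $Q_u$ give Submodular Broadcast Scheduling, here with $k$ channels.

**Corollary 5.1.** *These problems have a randomized polynomial time $(1-1/e-O(k^{-2/3}\log^{1/3}k))$-approximation for $k\ge2$, and a $0.3178$-approximation for $k=1$.*

*Proof.* The function $f(S)=h(\bigcup_{u\in S}Q_u)$ is normalized, monotone and submodular. The intersection graph of the intervals is chordal, and a $k$-coloring is an assignment to machines. Apply Theorem 1.1. $\square$

### 5.2 Packing Subtrees of a Tree

Suppose that requests are subtrees of a tree, and that each node of the tree can take part in at most $k$ accepted requests. The value of the accepted requests is a normalized monotone submodular function. By [11], this problem is equivalent to Submodular $k$-Colorable Set. Theorems 1.1–1.3 therefore give the following.

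**Corollary 5.2.** *For fixed $k$, let $\alpha_k$ be the supremum of the ratios achievable for this problem in randomized polynomial time with a value oracle. Then $0.3178\le\alpha_1\le0.455$, and $1-1/e-\alpha_k=k^{-2/3+o(1)}$ as $k\to\infty$.*

## Appendix

## A Omitted Proofs of Section 4

*Proof of Lemma 4.3.* Put $a'=b'=\bar z$ when $a-b\le\delta$. Otherwise put $a'=a-\frac{r-1}r\delta$ and $b'=b+\frac\delta r$. The two definitions agree on the line $a-b=\delta$. In both regions we have $0\le b'\le a'\le1$ and
$$\Phi_r(a,b)=1-(1-a')(1-b')^{r-1}.$$
Hence $\Phi_r$ takes values in $[0,1]$, vanishes at the origin, and satisfies $\Phi_r(a,b)\ge a'\ge a-\delta$.

In both regions, the gradient of $\Phi_r$ equals
$$\big((1-b')^{r-1},\ (r-1)(1-a')(1-b')^{r-2}\big).$$
Since $a'$ and $b'$ are continuous and non-decreasing in $(a,b)$, this gradient is continuous, non-negative and non-increasing in each variable. In particular, the composition is monotone.

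For submodularity, let $S\subseteq S'$ and $u\notin S'$. Let $p\le p'$ be the values of $(a,b)$ at $S$ and $S'$, and let $d\ge d'\ge0$ be the respective increments caused by adding $u$. Then
$$\Phi_r(p'+d')-\Phi_r(p')\le\Phi_r(p+d')-\Phi_r(p)\le\Phi_r(p+d)-\Phi_r(p).\qquad\square$$

*Proof of Lemma 4.4.* By the second property and the minimax theorem, there is a probability distribution $\pi$ over the tests such that $f^0=\sum_\tau\pi_\tau f^0_\tau$ is at most $\alpha$ on every feasible set. This distribution does not depend on the labels. The hard objective is $f=\sum_\tau\pi_\tau f_\tau$. It is normalized, monotone and submodular, it is bounded by $1$, and its optimum is at least $\beta$.

We claim that every fixed set $S$, feasible or not, satisfies
$$\Pr[f(S)\ne f^0(S)]\le e^{-\Omega(m)}.$$

Evaluate the blind circuits on $S$. Consider a gate of order $r\ge2$ at a node $s$, whose inputs come from nodes $h$ generations below $s$, and fix an index $j$. For a node $w'$ on a path from $s$ to an input, let $\mu(w')\in[0,1]$ be the average blind value of the inputs $(w,j)$ in the subtree of $w'$. These numbers do not depend on the labels.

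Suppose $w'$ is not at the bottom generation, and consider its $m$ children of the class leading to the inputs. Those carrying a given label form a uniformly random subset of size $m/\Lambda$. By Hoeffding's inequality for sampling without replacement [13], the average of $\mu$ over this subset is within $\delta/(2h)$ of $\mu(w')$, except with probability $e^{-\Omega(m)}$. There are only $m^{O(1)}$ choices of gate, index, node and label. So all these estimates hold simultaneously, except with probability $e^{-\Omega(m)}$.

Assume they hold. Summing the errors over the $h$ generations, the inputs $(w,j)$ with any given label sequence have average within $\delta/2$ of $\mu(s)$. Averaging over the good sequences and over $j$ gives $a\le\bar z+\delta/2$. Thus
$$a-b=\frac r{r-1}(a-\bar z)\le\delta.$$
Every gate therefore returns its blind output when it receives its blind inputs. Induction from the bottom of each circuit gives $f(S)=f^0(S)$, proving the claim.

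Finally, fix the random choices of an algorithm, and run it with the oracle $f^0$. Its queries and its output do not depend on the labels. Since $n\le m^{O(1)}$, we can choose $c>0$ so that $2^{n^c}e^{-\Omega(m)}=o(1)$. By the claim, with probability $1-o(1)$ the function $f$ agrees with $f^0$ on all the queries and on the output. In that case the algorithm behaves identically on $f$ and obtains value at most $\alpha$.

Averaging over the algorithm's random choices, there is a labeling on which its expected value is at most $\alpha+o(1)$, while the optimum is at least $\beta$. $\square$
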